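\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\def\eps{\epsilon}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\bbR{\mathbb{R}}
\floatstyle{ruled}
\newfloat{algo}{thp}{lop}
\floatname{algo}{Algorithm}

\begin{document}
\title{Clustering Among Outliers \\ at the Exact Detection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent {\bf Abstract.}
We consider $N$ points in dimension $D$, most of them outliers, the others sampled near unknown connected surfaces of various dimensions $d<D$. No smoothness is assumed. The scan statistic, which has been the benchmark for this problem, needs order $N^{d/D}$ points on a surface to detect it. We show that order $N^{d/D}/(\log N)^{1-d/D}$ points suffice to detect the surfaces, count them, locate them and cluster their points. The method is a form of single linkage in which every group carries an expiration radius. It uses only pairwise distances and does not know the dimensions of the surfaces. When $D\ge 2d$ we prove that this rate is optimal up to a constant factor: below it, no test does better than guessing. When $D>2d$ we find the threshold at every vanishing noise level. When $D<2d$ the method is within a factor $(\log N)^{d/D}$ of optimal among those that tolerate the deletion of outliers.
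}

\section{Introduction}

A cluster concentrated near a low-dimensional set can be found even when nearly all the data are outliers. We ask how many points such a cluster must have. Arias-Castro~\cite{AC} showed that, among $N$ points in dimension $D$, neighborhood graph methods recover a $d$-dimensional cluster of size $N^{d/D}\log N$. He compared this with the rate $N^{d/D}$ at which the scan statistic detects the cluster, knew of no better method, and suggested that this rate is optimal up to poly-logarithmic factors.

The rate $N^{d/D}$ does look like a barrier. Below it, the nearest neighbor of a typical cluster point is an outlier, and some Lipschitz surfaces pass through more outliers than the cluster has points. We show that clustering is nevertheless possible below this rate, and we determine where it becomes impossible.

\subsection{Mathematical framework}
\label{sec:setting}

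We use the model of~\cite{AC}, with surfaces of diameter of order one. Fix $D\ge2$ and $\kappa\ge1$. For an integer $1\le d<D$, let $\cS_d(\kappa)$ be the class of compact connected sets $S\subset[0,1]^D$ with $\diam(S)\ge1/\kappa$ and
\begin{equation}\label{eq:reg}
\kappa^{-1}r^d\le \vol_d(S\cap B(x,r))\le\kappa r^d,\qquad x\in S,\ \ 0\le r\le\diam(S),
\end{equation}
where $\vol_d$ is Hausdorff measure. Let $B(S,\tau)$ be the $\tau$-neighborhood of $S$ in $[0,1]^D$. When $\tau=0$, the uniform distribution on $B(S,\tau)$ means normalized $\vol_d$. We assume throughout that the noise level $\tau$ tends to zero.

There are $K\ge0$ surfaces $S_k\in\cS_{d_k}(\kappa)$, at mutual distances at least $\delta$. The cluster $\cX_k$ consists of $N_k$ independent points from a distribution $\Psi_k$, whose density with respect to the uniform distribution on $B(S_k,\tau)$ lies in $[\kappa^{-1},\kappa]$. The remaining points are outliers. They are independent with a common Lebesgue density at most $\kappa$, and may fall anywhere, including next to the surfaces. The total number of points is $N$. By~\cite[Lem.~1]{AC},
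\begin{equation}\label{eq:mass}
\vol_D(B(S_k,\tau))\asymp\tau^{D-d_k},\qquad
\Psi_k(B(x,r))\asymp r^{d_k}\quad\text{for } x\in B(S_k,\tau),\ \tau\le r\le1 .
\end{equation}
Our rates involve the number of usable scales between the noise level and the spacing of the outliers,
$$
L=1\vee\Big(\log N\wedge\log\frac1{N\tau^D}\Big).
$$
Note that $L\asymp\log N$ whenever $\tau\le N^{-1/D-\alpha}$ for a fixed $\alpha>0$, and in particular when $\tau=0$.

\subsection{In this paper}

In Section~\ref{sec:method} we modify single linkage by attaching one number to each group. At low noise, the resulting algorithm locates all the surfaces and separates their clusters as soon as
\begin{equation}\label{eq:rate}
N_k\ge C\,\frac{N^{d_k/D}}{L^{1-d_k/D}},\qquad k=1,\dots,K.
\end{equation}
Without noise, this improves on the clustering condition of~\cite{AC} by a factor $(\log N)^{2-d_k/D}$, and on the detection rate of the scan statistic by a factor $(\log N)^{1-d_k/D}$.

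In Section~\ref{sec:opt} we prove a lower bound that matches \eqref{eq:rate} up to the constant when $D>2d$, and also when $D=2d$ and $L\asymp\log N$. It holds for all tests, even if the outliers are known to be uniform. So in these cases clustering well-separated surfaces and detecting a single one have the same threshold. We also treat large noise and the case $D<2d$. Section~\ref{sec:discussion} discusses tuning, computation and what remains open. The proofs are in Section~\ref{sec:proofs}, with the main construction in Appendix~\ref{app:surface} and auxiliary results in Appendix~\ref{app:aux}.

\subsection{Related work}

The rate $N^{d/D}$ comes from the connect-the-dots problem of Arias-Castro, Donoho, Huo and Tovey~\cite{CTD}. Among $N$ uniform points, the largest number within distance $\tau$ of a $d$-dimensional Lipschitz graph is of order $N^{d/D}\vee N\tau^{D-d}$; see~\cite[Th.~3.1]{AEL}. Later work has aimed at reaching the scan rates, for this class or smoother ones, with tractable methods for detection~\cite{ADH,AEL} and clustering~\cite{ACL}. Robust versions of single linkage are analyzed in~\cite{CDKL,KPR}, and manifold estimation in clutter in~\cite{GPVW}. We know of no earlier method that goes below $N^{d/D}$ on $\cS_d(\kappa)$ when $D>2d$.

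The closest precedent for a logarithmic gain is the detection of a path in a planar lattice with Gaussian noise, by Arias-Castro, Cand\`es, Helgason and Zeitouni~\cite{ACHZ} and by Chatterjee and Zeitouni~\cite{CZ}. Their upper bounds correspond to our case $(d,D)=(1,2)$, which is critical for the second moment method. For point clouds we find a gain for every pair $(d,D)$.

Several ingredients have known ancestors. Components that pool a budget and stop growing when it is spent appear in the prize-collecting algorithm of Goemans and Williamson~\cite{GW}. On a logarithmic scale, our rule resembles the recursion of Derrida and Retaux~\cite{DR}. The use of unpredictable random paths~\cite{BPP,HM} as priors is from~\cite{ACHZ}. We replace the second moment used there by a fractional moment, in the manner of von Bahr and Esseen~\cite{vBE}. Our random surfaces are locally nondeterministic in the spirit of Berman~\cite{Berman}. Our random curves use Nash's observation~\cite{Nash} that normal perturbations change length only to second order. Theorem~\ref{th:low}(b) relies on the theorem of Frankston, Kahn, Narayanan and Park~\cite{FKNP}.

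\subsection{Additional notation}

Limits are as $N\to\infty$ with $D,K,\kappa$ fixed, and ``with high probability'' means with probability tending to one. The letters $c,C$ denote positive constants that depend only on $D$ and $\kappa$ unless otherwise stated, and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\ll b$ if $a/b\to0$. Balls are closed. A set is $r$-separated if its pairwise distances exceed $r$.

\section{Single linkage with expiration}
\label{sec:method}

Single linkage stopped at distance $\eps$ joins two points if they are within $\eps$, and takes no account of how much closer they are. In Algorithm~\ref{algo}, a group that forms early is allowed to look further. Each group $A$ has an expiration radius $T(A)$, equal to $\eps$ for a single point. For example, two points at distance $\eps/10$ form a group that survives until radius $10\eps$.

\begin{algo}[ht]
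\caption{Single linkage with expiration}
\label{algo}
\centering
\begin{tabular}{p{6in}}
\textbf{Input:}\\
\hspace*{.3in} $\{x_1,\dots,x_N\}$: the data\\
\hspace*{.3in} $\rho<\eps<R$: the smallest, initial and largest radii; \ $\ell$: the seed size; \ $\eta$: the resolution\\
\textbf{Output:}\\
\hspace*{.3in} An estimate $\hat S$ of the union of the surfaces, and disjoint clusters\\[.1in]
\textbf{Steps:}\\
{\bf 0:} Make each point a group, with $T=\eps$. Call a group $A$ \emph{alive at $r$} if $|A|<\ell$ and $T(A)\ge r$.\\
{\bf 1:} Go through the pairs with $\|x_i-x_j\|\le R$ in order of increasing distance. Let $r=\|x_i-x_j\|\vee\rho$. If $x_i$ and $x_j$ lie in distinct groups $A$ and $B$, both alive at $r$, merge these and set $T(A\cup B)=T(A)T(B)/r$.\\
{\bf 2:} Call the groups with at least $\ell$ points \emph{seeds}, and let $\hat S$ be their union.\\
{\bf 3:} Find the connected components of the $4\eta$-neighborhood graph on $\hat S$. For each component, the data points within $2\eta$ of it form a cluster. Label all other points as outliers.
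\end{tabular}
\end{algo}

All the parameters are functions of a single number $J$:
\begin{equation}\label{eq:param}
\eps=\Big(\frac{c_0}{NJ}\Big)^{1/D},\quad \rho=\eps e^{-J},\quad R=\eps e^{3J}\log N,\quad \ell=\lceil2\log N\rceil,\quad \eta=3\ell R .
\end{equation}

\begin{theorem}\label{th:main}
There are constants $c_0,C_0,J_0$, depending only on $D$ and $\kappa$, with the following property. In the model of Section~\ref{sec:setting}, let $J_0\le J\le L/(4D)$ and assume that
$$
N_k\ge C_0\,N^{d_k/D}J^{-(1-d_k/D)},\qquad k=1,\dots,K.
$$
Then, with high probability, Algorithm~\ref{algo} with parameters \eqref{eq:param} satisfies:
\begin{itemize}
\item[(a)] $\hat S$ is within Hausdorff distance $\eta$ of $S_1\cup\dots\cup S_K$, and is empty if $K=0$;
\item[(b)] if $\delta>6\eta$, there are exactly $K$ clusters, and after relabeling the $k$th contains $\cX_k$ and lies in $B(S_k,3\eta)$.
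\end{itemize}
This remains true if an adversary who sees the data deletes any of the outliers.
\end{theorem}
The proof of Theorem~\ref{th:main} is in Section~\ref{proof:main}.

The choice $J=L/(4D)$ gives \eqref{eq:rate}. We always have $\eta\le CN^{-1/(4D)}\log^2N$, so the clusters absorb a vanishing fraction of the outliers. If the outliers stay at distance $\delta$ from the surfaces, as they do in~\cite{AC}, every point is labeled correctly.

{\it Remark.} Here is the intuition for the rate. For $n$ points on a $d$-dimensional set, ordinary single linkage starts to build large groups when $n\eps^d\asymp1$. With expiration, each merger can take place at any of about $J$ scales, and the transition moves to $n\eps^dJ\asymp1$. We need the outliers to be below their transition and the clusters to be above theirs, that is, $N\eps^DJ\le c$ and $N_k\eps^{d_k}J\ge C$. Eliminating $\eps$ gives the condition of the theorem.

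\section{Optimality in terms of robustness}
\label{sec:opt}

Consider the following testing problem. Under the null, the $N$ points are uniform on $[0,1]^D$. Under the alternative, $N_1$ of them are instead uniform on $B(S,\tau)$, for an unknown $S\in\cS_d(\kappa)$, and the points are listed in random order. The risk of a test is its type I error plus its largest type II error. A sequence of tests is \emph{powerful} if its risk tends to zero, and \emph{powerless} if its risk is at least $1-o(1)$. In this section $\kappa$ is larger than a constant depending on $D$.

\subsection{The detection threshold}

Define
$$
N_*=\begin{cases} N^{d/D}L^{-(1-d/D)}, & N\tau^D\le1,\\[2pt] (N\tau^{D-2d})^{1/2}, & N\tau^D>1.\end{cases}
$$

\begin{theorem}\label{th:threshold}
Assume either that $D>2d$, or that $D=2d$ and $\tau\le N^{-1/D-\alpha}$ for a fixed $\alpha>0$. There are constants $c,C$, depending also on $\alpha$ in the second case, such that the following hold.
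\begin{itemize}
\item[(a)] If $N_1\le cN_*$, all tests are powerless. Moreover, even if a surface is known to be present, every estimator has Hausdorff error at least $1/4$ with probability at least $1/2-o(1)$ for some $S$.
\item[(b)] If $N_1\ge CN_*$, there is a powerful test.
\end{itemize}
\end{theorem}
The proof of Theorem~\ref{th:threshold} is in Section~\ref{proof:threshold}.

Thus neither term of the scan rate $N^{d/D}\vee N\tau^{D-d}$ is the threshold. Improving the second term is easy, since it only requires centering the counts, which uses the uniformity of the outliers. The substance of the theorem is the first line of $N_*$, where Algorithm~\ref{algo} is optimal without knowing the outlier density.

\subsection{When the codimension is small}

If $D<2d$, then $N^{d/D}\gg\sqrt N$, and a cluster of that size changes the counts in large regions by more than their fluctuations. This can be exploited if the outliers are exactly uniform. It cannot be exploited by a method that tolerates deletions, as Algorithm~\ref{algo} does.

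\begin{theorem}\label{th:low}
Assume that $d<D<2d$.
\begin{itemize}
\item[(a)] There is a powerful test if $N_1\gg\sqrt N$, and all tests are powerless if $N_1\ll\sqrt N$.
\item[(b)] Let $\tau=0$, and suppose that under either hypothesis an adversary who sees the data may delete any of the outliers. If $N_1\le cN^{d/D}/\log N$, no test is powerful.
\end{itemize}
\end{theorem}
The proof of Theorem~\ref{th:low} is in Section~\ref{proof:low}.

This settles the question of optimality raised in~\cite{AC}. For $\tau=0$ and uniform outliers, $N^{d/D}$ is optimal up to poly-logarithmic factors if and only if $D\ge2d$. With deletions, it is so for all $d<D$. It is never optimal up to a constant.

\section{Discussion}
\label{sec:discussion}

\subsection{Selecting the parameter}

The algorithm needs only $N$, $D$, $\kappa$ and $J$. A larger $J$ finds smaller clusters, at the coarser resolution $\eta\le Ce^{3J}N^{-1/D}\log^2N$. Without noise, taking $J$ to be a small multiple of $\log N$ gives the rate \eqref{eq:rate} with a separation $\delta=N^{-1/D+\alpha}$, for any fixed $\alpha>0$.

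\subsection{Computational issues}

Step 1 is Kruskal's algorithm with one extra number stored for each group. Sorting the pairwise distances dominates the cost, so Algorithm~\ref{algo} takes $O(N^2\log N)$ operations. There is no search over surfaces.

\subsection{What remains open}

When $D<2d$, Theorems~\ref{th:main} and~\ref{th:low}(b) differ by a factor $(\log N)^{d/D}$. In that range we also have no matching lower bound for independent outliers with an unknown bounded density. When $D=2d$ we do not treat noise of order $N^{-1/D-o(1)}$ or larger. Finally, the hard instances are bi-Lipschitz curves when $d=1$, but fractal sets when $d\ge2$. The threshold for the subclass of Lipschitz surfaces may therefore be smaller still.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\label{proof:main}

We fix $c_0$ first and $J_0$ last. Since $N\tau^D\le e^{-4DJ}\le c_0e^{-DJ}/J$, we have $\tau\le\rho$. Also $R\to0$.

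\begin{lemma}\label{lem:null}
If $c_0$ is small enough, then with high probability every seed contains a point that is not an outlier, whichever outliers are deleted.
\end{lemma}

For a finite nonempty set $A$, let $\cN(A,r)$ be the largest size of an $r$-separated subset. Define $Q(A)$ by
\begin{equation}\label{eq:Q}
\log\frac{Q(A)}s=J|A|-\int_\rho^s\cN(A,r)\,\frac{dr}r,\qquad s\ge\rho\vee\diam(A).
\end{equation}
The value does not depend on $s$, and it is $\eps$ for a single point. Since $\cN(\cdot,r)$ is subadditive, disjoint sets satisfy
\begin{equation}\label{eq:Qmult}
Q(A\cup B)\ge Q(A)Q(B)/s,\qquad s\ge\rho\vee\diam(A\cup B).
\end{equation}
So $Q$ behaves like the expiration radius, but does not depend on the other data points.

\begin{lemma}\label{lem:det}
If a subset $A$ of the data has $\diam(A)\le R$ and $Q(A)>Re^{J\ell}$, then some seed meets $A$.
\end{lemma}

The next lemma is the source of the logarithmic gain.

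\begin{lemma}\label{lem:key}
There are constants $C_1\ge1$ and $p_0>0$ such that the following holds if $J_0$ is large enough. Let $(S,d,\Psi)$ be one of the $(S_k,d_k,\Psi_k)$, and let $\Pi$ be a Poisson process of intensity $n\Psi$, where $n\eps^dJ=C_1$. There is $r_*\in[\eps,\eps e^{2J}]$ such that, for each $x\in S$, with probability at least $p_0$ some $A\subset\Pi\cap B(x,r_*)$ has $Q(A)\ge r_*e^J$.
\end{lemma}
The proofs of these lemmas are in Sections~\ref{proof:null}--\ref{proof:key}.

Fix a surface $S=S_k$. For $C_0$ large we have $N_k\ge2n$, and $n\to\infty$. So we may couple $\Pi$ with the data in such a way that $\Pi\subset\cX_k$ with high probability.

Fix $x\in S$ and let $m=\lceil16\ell/p_0\rceil$. By \eqref{eq:reg}, there are $m$ disjoint balls of radius $r_*$, centered on $S$, inside $B(x,R')$ with $R'=Cm^{1/d}r_*$. For $J_0$ large, $2R'\le R$. By Lemma~\ref{lem:key} and Chernoff's bound, with probability at least $1-e^{-2\ell}\ge1-N^{-4}$, there are sets $A_1,\dots,A_{8\ell}\subset\Pi$ in distinct balls with $Q(A_i)\ge r_*e^J$. Let $A$ be their union. For $r\le2r_*$ we use $\cN(A,r)\le\sum_i\cN(A_i,r)$. For $r>2r_*$ we use $\cN(A,r)\le1+C(R'/r)^d$, which follows from \eqref{eq:mass}. Then \eqref{eq:Q} gives
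$$
\log\frac{Q(A)}R\ge\sum_{i=1}^{8\ell}\log\frac{Q(A_i)}{2r_*}-Cm-\log\frac R{r_*}
\ge8\ell(J-\log2)-Cm-3J-\log\log N>J\ell,
$$
for $J_0$ large. By Lemma~\ref{lem:det}, $\hat S$ meets $B(x,R)$. We apply this to each point of an $R$-net of $S$, which has at most $CR^{-d}\le CN\log N$ points. Hence, with high probability, every point of every surface is within $2R\le\eta$ of $\hat S$.

Conversely, a seed has fewer than $2\ell$ points, connected by edges of length at most $R$. By Lemma~\ref{lem:null}, it lies within $2\ell R+\tau\le\eta$ of a surface. This proves (a).

For (b), let $\hat S_k=\hat S\cap B(S_k,\eta)$. These sets are more than $4\eta$ apart. The balls of radius $\eta$ centered on $\hat S_k$ cover the connected set $S_k$, and each of them meets it. So the $\hat S_k$ are the components found in Step 3. The $2\eta$-neighborhood of $\hat S_k$ contains $B(S_k,\tau)$, and its data points lie in $B(S_k,3\eta)$. \qed

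\subsection{Proof of Theorem~\ref{th:threshold}}
\label{proof:threshold}

Write $n=N_1$. Let $\Omega_k(r)$ be the set of $r$-separated $k$-tuples in $\bbR^D$. For $1<p\le D$ and $0<r\le1/2$, define
$$
\beta=(p-1)(D-d)-d,\qquad I=\int_r^1s^{-\beta}\,\frac{ds}s .
$$

\begin{proposition}\label{prop:surface}
Assume that $d\ge2$ or $\beta\ge0$. In any given cube of side $1/4$ there is a random probability measure $\mu$, with compact connected support $S$, such that:
\begin{itemize}
\item[(i)] surely, $\mu(B(x,s))\asymp s^d$ for all $x\in S$ and $s\le1$;
\item[(ii)] for every $k\ge1$, the measure $E\mu^{\otimes k}$ has a density $q_k$ on $\Omega_k(r)$, and $\int_{\Omega_k(r)}q_k^p\le k!\,C^kI^{k-1}$.
\end{itemize}
The constants depend only on $D$.
\end{proposition}
The proof of Proposition~\ref{prop:surface} is in Appendix~\ref{app:surface}. Property (i) implies that $\mu$ is comparable to $\vol_d$ on $S$ \cite[Th.~6.9]{Mattila} and that $\diam(S)\ge c$. So $S\in\cS_d(\kappa)$ for $\kappa$ large.

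\begin{lemma}\label{lem:moment}
Let $1<p\le2$ and $z=n^pN^{1-p}$. Let $\nu$ be a symmetric finite measure on $([0,1]^D)^n$ whose $k$-point marginals have densities $\nu_k\in L^p$. Put $\Lambda=\binom Nn^{-1}\sum_{|A|=n}\nu_n((x_i)_{i\in A})$. Under the null,
$$
E|\Lambda-E\Lambda|^p\le\sum_{k=1}^n\frac{(8z)^k}{k!}\int\nu_k^p .
$$
\end{lemma}
The proof of Lemma~\ref{lem:moment} is in Section~\ref{proof:moment}.

\subsubsection{A bound in total variation}

Apply Proposition~\ref{prop:surface} with $r=\tau\vee N^{-3}$, and let $\Psi$ be uniform on $B(S,\tau)$. By (i) and \eqref{eq:mass}, $\Psi\le C\mu*U$, where $U$ is uniform on $B(0,2\tau)$. Moving each point by at most $2\tau$ maps $\Omega_k(5r)$ into $\Omega_k(r)$. So $E\Psi^{\otimes k}$ has a density $\psi_k$ on $\Omega_k(5r)$, and Jensen's inequality gives
\begin{equation}\label{eq:psi}
\int_{\Omega_k(5r)}\psi_k^p\le k!\,C^kI^{k-1}.
\end{equation}
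Now let $p\le2$. Let $P_0$ be the null, and $P_1$ the alternative averaged over $S$. We claim that
\begin{equation}\label{eq:tv}
zI\le c\quad\Longrightarrow\quad\|P_1-P_0\|_{TV}\le Cz^{1/p}+C/N .
\end{equation}

If $\tau<N^{-3}$, let $\nu$ be the restriction of $E\Psi^{\otimes n}$ to $\Omega_n(5r)$. The mass removed is at most $Cn^2r^d\le C/N$. Since $\nu_k\le\psi_k{\bf 1}_{\Omega_k(5r)}$, the sum in Lemma~\ref{lem:moment} is at most $\sum_k(Cz)^kI^{k-1}\le Cz$.

If $\tau\ge N^{-3}$, let $\nu=E\Psi^{\otimes n}$. In any $k$-tuple, choose a maximal $5\tau$-separated subfamily, of size $m$ say. Each other point lies in a set of volume at most $Cm\tau^D$, and contributes a factor at most $C\tau^{d-D}$ to $\nu_k$. Since $\tau^{D+p(d-D)}=\tau^{-\beta}\le CI$, we get
$$
\int\nu_k^p\le\sum_{m=1}^k\binom km(CmI)^{k-m}\,m!\,C^mI^{m-1}.
$$
So the sum in Lemma~\ref{lem:moment} is at most $\sum_m(Cz)^mI^{m-1}e^{CzIm}\le Cz$.

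In both cases $P_1$ equals $\Lambda\,dP_0$ plus a measure of mass $1-E\Lambda\le C/N$. This proves \eqref{eq:tv}.

\subsubsection{Proof of (a)}

We choose $p$ so that $\beta\ge0$ and $zI\le c$. Then $I\ge\log(1/r)\to\infty$, so $z\to0$ and \eqref{eq:tv} shows that all tests are powerless.

Suppose that $D>2d$ and $N\tau^D\le1$. Take $\beta=1/(2L)$, that is, $p=(D+\beta)/(D-d)$, which is at most $2$. Let $\theta=(n^D/N^d)^{1/(D-d)}$. Since $n\le N^{d/D}$,
$$
z=\theta\,(n/N)^{\beta/(D-d)}\le\theta N^{-\beta/D}.
$$
Also $I\le r^{-\beta}/\beta$ and $\log(N^{-1/D}/r)\le3L$. Hence $zI\le2e^{3/2}\theta L=2e^{3/2}(n/N_*)^{D/(D-d)}$, which is small.

In the other cases take $p=2$, so that $z=n^2/N$ and $\beta=D-2d$. If $D>2d$ and $N\tau^D>1$, then $I\le\tau^{2d-D}$. If $D=2d$, then $I\le3\log N\le CL$. Either way $zI\le C(n/N_*)^2$.

For estimation, place the random surface in either of two opposite corner cubes of side $1/4$. These cubes are more than $1/2$ apart, and both resulting laws are within $o(1)$ of $P_0$.

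\subsubsection{Proof of (b)}

If $L\ge4DJ_0$, apply Theorem~\ref{th:main} with $J=L/(4D)$, and reject when $\hat S\ne\emptyset$.

Otherwise $N\tau^D\ge c$ and $N_*\asymp(N\tau^{D-2d})^{1/2}\ge c\tau^{-d}$. Divide $[0,1]^D$ into cubes of side $1/\lceil1/\tau\rceil$. The set $B(S,\tau)$ lies in a connected union of at most $C\tau^{-d}$ cubes, and there are at most $\exp(C\tau^{-d})$ such unions $G$. Let $Y_G$ be the number of points in $G$ minus $N\vol_D(G)$. Under the null, each count has mean at most $CN\tau^{D-d}$. By Bernstein's inequality and a union bound, $\max_GY_G\le C'N_*$ with high probability, for a constant $C'$. Under the alternative, the union containing $B(S,\tau)$ has $Y_G=(1-o(1))n+o_P(N_*)$. So $\max_GY_G$ gives a powerful test when $n\ge2C'N_*$. \qed

\subsection{Proof of Theorem~\ref{th:low}}
\label{proof:low}

Here $d\ge2$. For (a), the lower bound is \eqref{eq:tv} with $p=2$, for which $\beta\le-1$ and $I\le1$. For the upper bound, divide $[0,1]^D$ into $b^D$ equal cubes, with $b$ a large constant. At most $Cb^d<b^D$ of them meet $B(S,\tau)$. By Chebyshev's inequality, rejecting when some cube has fewer than $(N-n/2)b^{-D}$ points is powerful if $n\gg\sqrt N$.

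For (b) we use the following result~\cite[Th.~1.6]{FKNP}. There is a universal constant $C_2$ with this property. Let $A$ be a random subset of an $M$-element set, with $|A|\le N$ and $P(B\subset A)\le q^{|B|}$ for all $B$. Then a uniformly chosen subset of size at least $C_2qM\log N$ contains a possible value of $A$, with probability tending to one as $N\to\infty$.

Let $N'=N/(2C_2\log N)$ and $p=D/(D-d)$, so that $\beta=0$ and $I=3\log N$. The assumption on $n$ makes $z'=n^p(N')^{1-p}$ at most a small multiple of $1/I$. Call an $n$-point set \emph{tame} if it is $5r$-separated and, for every $k$, each of its $k$-point subsets has $\psi_k\le(N'/n)^k$. By Markov's inequality and \eqref{eq:psi}, a sample from the random surface fails to be tame with probability at most
$$
\frac CN+\sum_{k\ge1}\binom nk\Big(\frac n{N'}\Big)^{k(p-1)}\int_{\Omega_k(5r)}\psi_k^p\le\frac CN+Cz'\to0 .
$$

Suppose a powerful test exists. Let $\mathcal A$ be the family of tame sets on which it rejects with probability at least $1/2$, and let $\phi=\psi_n{\bf 1}_{\mathcal A}$. Under the alternative the adversary may delete all the outliers, so $\int\phi\to1$. The function $\phi$ is bounded, and its $k$-point marginals are at most $(N'/n)^k$.

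Draw $M$ uniform points, and choose an $n$-subset $A$ of them with probability proportional to $\phi$. Let $M\to\infty$ with $N$ fixed and large. By Hoeffding's inequality for bounded U-statistics and a union bound, with probability tending to one every $k$-subset $B$ satisfies
$$
P(B\subset A)\le2(n/M)^k(N'/n)^k\le(2N'/M)^k,\qquad k\ge1 .
$$
By the result just quoted, $N$ of these points chosen at random contain a member of $\mathcal A$ with high probability. But they form a sample from the null. The adversary deletes all the other points, so the type I error is at least $1/2-o(1)$, a contradiction. \qed

\appendix

\section{Proof of Proposition~\ref{prop:surface}}
\label{app:surface}

It is enough to construct $\mu$ in a ball of radius $C$, since shrinking it afterwards only changes the constants. Fix a smooth function $\varphi:\bbR\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-3,3)$, and has $\varphi'\ne0$ on $(1,3)$.

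\subsection{The case $d\ge2$}

Let $h:[0,1]\to[0,1]^d$ be a Peano curve that is $1/d$-H\"older, measure preserving, and one-to-one outside a null set~\cite{Milne}. Let $\xi_{j,s}$ be independent and uniform on the unit ball of $\bbR^{D-d}$, and define
$$
g(t)=\sum_{j\ge0}2^{-j/d}\sum_{s\in\mathbb Z}\varphi(2^jt-s)\,\xi_{j,s}.
$$
Since $d\ge2$, we have $\|g(t)-g(t')\|\le C\sum_j2^{-j/d}(1\wedge2^j|t-t'|)\le C|t-t'|^{1/d}$. Let $\mu$ be the image of Lebesgue measure under $t\mapsto(h(t),g(t))$. Its support is connected. The lower bound in (i) follows from H\"older continuity. The upper bound holds because $\mu$ projects to Lebesgue measure on $[0,1]^d$.

The density of $E\mu^{\otimes k}$ at $(h(t_i),y_i)_{i\le k}$ is the joint density of $g(t_1),\dots,g(t_k)$ at $y_1,\dots,y_k$. Suppose that $t_1<\dots<t_k$. For $i\ge2$, take the least $j$ with $2^{-j}\le(t_i-t_{i-1})/4$, and an integer $s$ nearest to $2^jt_i$. The variable $\xi_{j,s}$ enters $g(t_i)$ with coefficient $2^{-j/d}$, and does not enter $g(t_1),\dots,g(t_{i-1})$. For $i=1$ take $j=0$. So the joint density is at most $C^k\prod_{i\ge2}(t_i-t_{i-1})^{-(D-d)/d}$. On $\Omega_k(r)$ it vanishes unless all the gaps are at least $cr^d$. We use this bound on $q_k^{p-1}$ and integrate the remaining factor $q_k$ over $y$:
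$$
\int_{\Omega_k(r)}q_k^p\le k!\,C^k\Big(\int_{cr^d}^1t^{-1-\beta/d}\,dt\Big)^{k-1}\le k!\,C^kI^{k-1}.
$$

\subsection{The case $d=1$}

A curve of finite length cannot be rough at every scale. We use one that bends slightly at every scale, so that its tangent performs a random walk on the sphere.

\subsubsection{Construction}

Let $\lambda_j=8^{-j}$, and let $m$ be the least integer with $20\lambda_m\le r$. Then $I\asymp\sum_{j\le m}\lambda_j^{-\beta}$. Choose $a_0,\dots,a_m>0$ with
$$
a_j^2\ \text{ proportional to }\ \lambda_j^{-(\beta\wedge1/2)},\qquad \sum_ja_j^2=a_*^2,
$$
where $a_*$ is a small constant. Note that $a_j\le a_{j+1}\le2a_j$. Put $\sigma(l,j)=(a_l^2+\dots+a_j^2)^{1/2}$.

Let $\xi$ and $\xi_{j,s}$ be independent and uniform on the unit ball of $\bbR^D$. For $v\ne0$, let $P_v$ and $P_v^\perp$ be the projections onto $\bbR v$ and its orthogonal complement, and let $G_j(v)=\|v\|(a_jP_v^\perp+a_j^2P_v)$. For $t\in\bbR$, define $f_0(t)=\xi+te_1$ and
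$$
f_{j+1}(t)=f_j(t)+\lambda_j\sum_{s\in\mathbb Z}\varphi(t/\lambda_j-s)\,G_j\big(f_j'(s\lambda_j)\big)\,\xi_{j,s},\qquad 0\le j\le m.
$$
Let $f=f_{m+1}$, and let $\mu$ be the image under $f$ of Lebesgue measure on $[0,1]$. Let $\cF_j$ be generated by $\xi$ and the $\xi_{l,s}$ with $l<j$.

The constants in the following estimates do not depend on $a_*$. Suppose that $1/2\le\|f_l'\|\le2$ for all $l\le j$. Then
\begin{equation}\label{eq:curv}
\|f_{j+1}'-f_j'\|\le Ca_j,\qquad \|f_j''\|\vee\|f_{j+1}''\|\le C\sum_{l\le j}a_l/\lambda_l\le Ca_j/\lambda_j .
\end{equation}
For $|t/\lambda_j-s|\le3$ this gives $\|f_j'(t)-f_j'(s\lambda_j)\|\le Ca_j$, and therefore
$$
\big|\big\langle f_j'(t),G_j(f_j'(s\lambda_j))\xi_{j,s}\big\rangle\big|\le Ca_j^2 .
$$
It follows that $\big|\|f_{j+1}'(t)\|^2-\|f_j'(t)\|^2\big|\le Ca_j^2$. For $a_*$ small, induction shows that $1/2\le\|f_j'\|\le2$ for all $j$.

We now sum over the levels $i\ge j$, using $\|f_i'-f_j'\|\le C(i-j)a_i$ and the geometric decay of $a_i\lambda_i$ and $a_i^2\lambda_i$. For $j\le m$ and $l\ge j$,
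\begin{equation}\label{eq:tube}
\|f_l(t)-f_j(t)\|\le Ca_j\lambda_j,\qquad |\langle f_l(t)-f_j(t),f_j'(t)\rangle|\le Ca_j^2\lambda_j,
\end{equation}
\begin{equation}\label{eq:chord}
\|f_l(t')-f_l(t)-(t'-t)f_j'(t)\|\le Ca_j\big(\lambda_j+|t'-t|^2/\lambda_j\big).
\end{equation}
Consequently $|t-t'|/3\le\|f_l(t)-f_l(t')\|\le2|t-t'|$. For the lower bound, use \eqref{eq:tube} with $j=0$ if $|t-t'|\ge1$, use \eqref{eq:curv} if $|t-t'|\le\lambda_{l\wedge m}$, and use \eqref{eq:chord} with $\lambda_j\asymp|t-t'|$ otherwise. This proves (i).

The construction is local. Since $3\sum_{i\ge j}\lambda_i<4\lambda_j$, we have the following property.
\begin{itemize}
\item[(L)] For $l\ge j$, both $f_l(t)-f_j(t)$ and $f_l'(t)$ are determined by $f_j'$ on $[t-4\lambda_j,t+4\lambda_j]$, together with the $\xi_{i,s}$ for which $i\ge j$ and $s\lambda_i$ lies in that interval.
\end{itemize}

Let $u_j(t)=f_j'(t)/\|f_j'(t)\|$ be the tangent direction at level $j$.

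\begin{lemma}\label{lem:dir}
Let $a_*$ be small enough. For all $t$, $l\le j\le m$, $M\ge1$ and unit vectors $w$,
$$
P\big(\|u_j(t)-w\|\le Ma_j\mid\cF_l\big)\le C_M\big(a_j/\sigma(l,j)\big)^{D-1},
$$
where $C_M$ depends only on $M$ and $D$.
\end{lemma}
The proof of Lemma~\ref{lem:dir} is in Section~\ref{proof:dir}. From now on $a_*$ is fixed.

\subsubsection{The joint density}

Fix $(x_1,\dots,x_k)\in\Omega_k(r)$. Since $\diam(S)\le2$, we may assume that these points have diameter at most $3$. Choose index sets $\{1\}=\cI_0\subset\cI_1\subset\dots\subset\cI_m=\{1,\dots,k\}$ such that $\cI_j$ is a maximal $20\lambda_j$-separated subfamily. Let $j_i$ be the first level at which $i$ appears. Each $i\ge2$ has a \emph{parent} $\pi(i)\in\cI_{j_i-1}$ with
\begin{equation}\label{eq:parent}
20\lambda_{j_i}<\|x_i-x_{\pi(i)}\|\le160\lambda_{j_i}.
\end{equation}
Order the children of each vertex by increasing level. Let $l_i\le j_i$ be the level of the sibling preceding $i$, or of $\pi(i)$ if $i$ is a first child. We claim that, for $0<\zeta\le a_0^2\lambda_m$,
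\begin{equation}\label{eq:joint}
E\prod_{i=1}^k\mu(B(x_i,\zeta))\le C^k\zeta^{Dk}\prod_{i=2}^k\big(\lambda_{j_i}\sigma(l_i,j_i)\big)^{-(D-1)}.
\end{equation}

For $i\ge2$, let $w_i$ be the unit vector along $x_i-x_{\pi(i)}$. Suppose that $S$ meets $B(x_i,\zeta)$ and that $f(t)\in B(x_{\pi(i)},\zeta)$. By \eqref{eq:chord} and \eqref{eq:parent}, the event $H_i(t)=\{\min_\pm\|u_{j_i}(t)\pm w_i\|\le Ca_{j_i}\}$ then holds. So the product on the left of \eqref{eq:joint} equals $\prod_iZ_i$, where
$$
Z_i=\int_0^1{\bf 1}\{f(t)\in B(x_i,\zeta)\}\prod_{i':\,\pi(i')=i}{\bf 1}_{H_{i'}(t)}\,dt .
$$

{\it One factor.} Let $i\ge2$ and $j=j_i$, and condition on $\cF_j$. By \eqref{eq:tube}, the only $t$ that can contribute satisfy
$$
\|f_j(t)-x_i\|\le Ca_j\lambda_j,\qquad|\langle f_j(t)-x_i,f_j'(t)\rangle|\le Ca_j^2\lambda_j .
$$
The first condition confines $t$ to an interval of length $Ca_j\lambda_j$. On that interval, the inner product has derivative at least $1/4-Ca_j^2\ge1/8$. So these $t$ form a set of measure at most $Ca_j^2\lambda_j$.

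Fix such a $t$, and let $s$ be an integer nearest to $t/\lambda_j$. The bump with index $(j,s)$ equals $1$ on $[t-4\lambda_{j+1},t+4\lambda_{j+1}]$. By (L) at level $j+1$, the variable $\xi_{j,s}$ does not affect $H_{i'}(t)$ for any child $i'$ of $i$. It affects $f(t)$ only through the term $\lambda_jG_j(f_j'(s\lambda_j))\xi_{j,s}$, whose density is at most $C\lambda_j^{-D}a_j^{-(D+1)}$. We integrate out $\xi_{j,s}$, and then apply Lemma~\ref{lem:dir} to the children one at a time, last to first. This gives
$$
E[Z_i\mid\cF_{j_i}]\le\gamma_i:=C\zeta^D(a_{j_i}\lambda_{j_i})^{-(D-1)}\prod_{i':\,\pi(i')=i}C\Big(\frac{a_{j_{i'}}}{\sigma(l_{i'},j_{i'})}\Big)^{D-1}.
$$
For the root we use the translation $\xi$ in place of $\xi_{j,s}$. We get $EZ_1\le\gamma_1$, where $\gamma_1$ is the same expression without the factor $(a_{j_i}\lambda_{j_i})^{-(D-1)}$.

{\it The product.} Let $Y_j=\prod_{i\in\cI_j}E[Z_i\mid\cF_{j+1}]$, so that $Y_m=\prod_iZ_i$ and $EY_0=EZ_1$. Given $\cF_j$, only the $t$ with $\|f_j(t)-x_i\|\le\lambda_j$ contribute to $Z_i$. By (L), $Z_i$ then depends only on those $\xi_{l,s}$ with $l\ge j$ and $\|f_j(s\lambda_l)-x_i\|\le9\lambda_j$. These families are disjoint for distinct $i\in\cI_j$. So the factors of $Y_j$ are conditionally independent, and for $j\ge1$,
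$$
E[Y_j\mid\cF_j]=\prod_{i\in\cI_j}E[Z_i\mid\cF_j]\le Y_{j-1}\prod_{i:\,j_i=j}\gamma_i .
$$
Hence $E\prod_iZ_i\le\prod_i\gamma_i$, which is \eqref{eq:joint}.

\subsubsection{Summing over trees}

Let $\zeta\to0$ in \eqref{eq:joint}. The product on the right is bounded on $\Omega_k(r)$, so $q_k$ exists and is at most $C^k$ times that product. Now write
$$
\int_{\Omega_k(r)}q_k^p=E\int_{\Omega_k(r)}q_k^{p-1}\,d\mu^{\otimes k},
$$
and split the integral according to the ordered tree and the levels. There are at most $k!\,4^k$ labeled ordered trees. By \eqref{eq:parent} and (i), the tuples with a given tree and given levels have $\mu^{\otimes k}$-measure at most $\prod_{i\ge2}C\lambda_{j_i}$. Since $(p-1)(D-1)=1+\beta$, they contribute at most $C^k\prod_{i\ge2}\lambda_{j_i}^{-\beta}\sigma(l_i,j_i)^{-1-\beta}$. We sum over the levels, children before parents and later siblings before earlier ones:
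$$
\int_{\Omega_k(r)}q_k^p\le k!\,C^k\Big(\max_l\sum_{j=l}^m\lambda_j^{-\beta}\sigma(l,j)^{-1-\beta}\Big)^{k-1}.
$$
It remains to show that the inner sum is at most $CI$. If $\beta\le1/2$, then $\lambda_j^{-\beta}\le CIa_j^2$, and
$$
\sum_{j=l}^ma_j^2\,\sigma(l,j)^{-1-\beta}\le\int_0^1v^{-3/4}dv=4 .
$$
If $\beta>1/2$, then $\sigma(l,j)\ge a_j\ge c(\lambda_m/\lambda_j)^{1/4}$, and the sum is at most $C\lambda_m^{-\beta}\sum_j(\lambda_m/\lambda_j)^{(3\beta-1)/4}\le CI$. This proves (ii). \qed

\section{Proofs of Auxiliary Results}
\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:null}}
\label{proof:null}

The pairs used to build a group $A$ form a spanning tree, and $T(A)=\eps\prod_e\eps/(|e|\vee\rho)$, where $|e|$ is the length of edge $e$. A merger never decreases $T$, so this product is at least $1$. Let $b=D+1/J$, and let $v_D$ be the volume of the unit ball. For $c_0$ small,
$$
\kappa\int_{\bbR^D}\Big(\frac\eps{\|x\|\vee\rho}\Big)^bdx=\kappa\,e\,v_D(1+DJ)\,\eps^D\le\frac{e^{-2}}N .
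$$
Fix a tree on $k$ of the original outliers. We apply Markov's inequality to the $b$th power of the product and integrate out the leaves one at a time. The product is at least $1$ with probability at most $(e^{-2}/N)^{k-1}$. There are at most $\binom Nkk^{k-2}\le(eN)^k$ such trees. So a seed made of outliers alone can arise with probability at most $\sum_{k\ge\ell}Ne^{2-k}\le C/N$. \qed

\subsection{Proof of Lemma~\ref{lem:det}}
\label{proof:det}

Suppose that no seed meets $A$. For $r\in[\rho,R]$, consider the groups after all pairs within distance $r$ have been processed. A group that ceases to be alive never changes again. So the groups alive at $r$ are more than $r$ apart, and at most $\cN(A,r)$ of them meet $A$. Let
$$
\Phi(r)=\sum_B\log(T(B)/r),
$$
where the sum is over the groups $B$ that are alive at $r$ and meet $A$. Before any merger, $\Phi=J|A|$.

The quantity $\log(T(B)/r)$ is nonnegative for a group that is alive, and it is additive under mergers. So mergers do not decrease $\Phi$. When a group expires, its term is zero. Between these events, $\Phi$ decreases at rate at most $\cN(A,r)/r$. By \eqref{eq:Q}, $\Phi(R)\ge\log(Q(A)/R)>J\ell$. But $\Phi(R)$ has at most one term, and by additivity that term is at most $J|B|<J\ell$. This is a contradiction. \qed

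\subsection{Proof of Lemma~\ref{lem:key}}
\label{proof:key}

We build $A$ from pairs, pairs of pairs, and so on. Define the cost $V(A)=(\eps/Q(A))^d$. A single point costs $1$, and \eqref{eq:Qmult} reads $V(A\cup B)\le V(A)V(B)(s/\eps)^d$. Let $\theta=n\eps^d=C_1/J\le1$, and define
$$
\Delta_h=\frac J4\Big(\frac34\Big)^h,\qquad r_0=n^{-1/d},\qquad r_{h+1}=r_he^{\Delta_h/d}.
$$
Then $\eps\le r_h\le\eps Je^J\le\eps e^{2J}$ for all $h$. Let $\Delta_*$ be a large constant, and let $h_*$ be the first $h$ with $\Delta_h<\Delta_*$. Let $V_h(x)$ be the least cost of a nonempty subset of $\Pi\cap B(x,r_h)$, or $\infty$ if there is none. We find numbers $v_h$, for $h\le h_*$, such that
\begin{equation}\label{eq:ind}
P\big(V_h(x)\le v_hu\big)\ge u\qquad\text{for all }x\in S\text{ and }u\in[e^{-2\Delta_h},e^{-\Delta_h}].
\end{equation}

{\it The case $h=0$.} For $2\rho\le s\le r_0$, the ball $B(x,r_0)$ contains at least $c/(ns^d)$ disjoint balls of radius $s/2$ centered on $S$. By \eqref{eq:mass}, each holds two points with probability at least $c(ns^d)^2$. So there is a pair of cost at most $(s/\eps)^d$ with probability at least $c_1ns^d$, where $c_1\le1$. For $u$ as in \eqref{eq:ind} and $J_0$ large, the solution of $c_1ns^d=u$ lies in $[2\rho,r_0]$. So we may take $v_0=1/(c_1\theta)$.

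{\it From $h$ to $h+1$.} Write $\Delta=\Delta_h\ge\Delta_*$. Let $y_1,\dots,y_m$ be a maximal $3r_h$-separated subset of $S\cap B(x,r_{h+1}/2)$, so that $m\le Ce^\Delta$. Put $t_{ij}=(\|y_i-y_j\|/r_h)^d\le e^\Delta$, and call the pair $\{i,j\}$ \emph{far} if $t_{ij}\ge e^{\Delta/2}$. We have
\begin{equation}\label{eq:far}
\sum_{\{i,j\}\text{ far}}1/t_{ij}\ge c\Delta e^\Delta .
\end{equation}
Indeed, by \eqref{eq:reg}, for $y\in S\cap B(x,r_{h+1}/4)$ and $6r_h\le s\le r_{h+1}/4$, the number of centers in $B(y,s)$ is of order $(s/r_h)^d$. In particular, at least $ce^\Delta$ centers $y_i$ lie in $B(x,r_{h+1}/4)$. Around each of them, the far range contains at least $c\Delta$ disjoint shells whose radii have a large constant ratio and are at most $r_{h+1}/4$. Each shell contributes at least $c$ to $\sum_j1/t_{ij}$.

The variables $V_h(y_i)$ are independent. Represent them as quantile transforms of independent uniform variables $U_i$. With $F=[e^{-2\Delta},e^{-\Delta}]$, \eqref{eq:ind} gives $V_h(y_i)\le v_hU_i$ whenever $U_i\in F$. Also,
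\begin{equation}\label{eq:conv}
P(U_i,U_j\in F,\ U_iU_j\le w)\ge w\Delta/32\qquad\text{for }e^{-31\Delta/8}\le w\le e^{-17\Delta/8}.
\end{equation}
To see this, integrate $w/(2u)$ over $u\in F\cap[we^\Delta,we^{2\Delta}/2]$, an interval of logarithmic length at least $\Delta/8-\log2$.

Let $e^{-23\Delta/8}\le z\le e^{-13\Delta/8}$. For each far pair, consider the event that $U_i,U_j\in F$, that $U_iU_jt_{ij}\le z$, and that all the other $U$'s exceed $e^{-\Delta}$. The last requirement has probability at least $(1-e^{-\Delta})^m\ge c$. These events are disjoint. By \eqref{eq:conv} with $w=z/t_{ij}$, and by \eqref{eq:far}, one of them occurs with probability at least $c_2\Delta^2e^\Delta z$. When it does, the union of the two optimal sets lies in $B(x,r_{h+1})$ and has diameter at most $2\|y_i-y_j\|$. Its cost is therefore at most $2^dv_h^2(r_h/\eps)^dz$.

For $u\in[e^{-3\Delta/2},e^{-3\Delta/4}]$, the value $z=u/(c_2\Delta^2e^\Delta)$ is in the allowed range if $\Delta_*$ is large. So \eqref{eq:ind} holds at $h+1$ with
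$$
v_{h+1}=\frac{2^dv_h^2(r_h/\eps)^d}{c_2\Delta_h^2e^{\Delta_h}} .
$$

{\it Solving the recursion.} Let $C_3=(16/9)2^d/c_2$ and $\chi_h=C_3v_h(r_h/\eps)^d/\Delta_h^2$. The recursion becomes
$$
\chi_{h+1}=\chi_h^2,\qquad \chi_0=\frac{16C_3}{c_1(\theta J)^2}=\frac{16C_3}{c_1C_1^2}.
$$
Choose $C_1$ so that $\chi_0\le1/e$. Since $2^{h_*}\ge(4/3)^{2h_*}\ge(J/(4\Delta_*))^2$, we get $\chi_{h_*}\le e^{-cJ^2}$. Let $r_*=r_{h_*}$ and $p_0=e^{-\Delta_*}$. By \eqref{eq:ind}, with probability at least $p_0$ some $A\subset\Pi\cap B(x,r_*)$ has
$$
(r_*/Q(A))^d\le v_{h_*}(r_*/\eps)^d\le Ce^{-cJ^2}\le e^{-dJ},
$$
provided $J_0$ is large. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}
\label{proof:moment}

The function ${\rm sign}(a)|a|^{p-1}$ is $(p-1)$-H\"older with constant at most $2$. Hence
$$
|a+b|^p\le|a|^p+p\,{\rm sign}(a)|a|^{p-1}b+2|b|^p .
$$
Let $E_i$ denote integration over $x_i$. Taking $a=E_iF$ and $b=F-E_iF$ gives $E|F|^p\le E|E_iF|^p+2E|(1-E_i)F|^p$ for any $F\in L^p$. Applying this to $\Lambda-E\Lambda$ in each coordinate in turn,
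$$
E|\Lambda-E\Lambda|^p\le\sum_{B\ne\emptyset}2^{|B|}E|\Lambda_B|^p,\qquad \Lambda_B=\prod_{i\in B}(1-E_i)\prod_{i\notin B}E_i\,\Lambda .
$$
Only the sets $A\supset B$ contribute to $\Lambda_B$. If $|B|=k$, they make up a fraction at most $(n/N)^k$ of all $n$-sets, and each contributes $\prod_{i\in B}(1-E_i)\nu_k$. So $E|\Lambda_B|^p\le(2n/N)^{pk}\int\nu_k^p$. There are at most $N^k/k!$ sets $B$ of size $k$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:dir}}
\label{proof:dir}

We use Lindeberg's replacement method. Fix $t$ and write $u_i=u_i(t)$. By \eqref{eq:curv}, $G_i(f_i'(s\lambda_i))/\|f_i'(t)\|=a_iP_{u_i}^\perp+O(a_i^2)$ when $|t/\lambda_i-s|\le3$. Hence
$$
u_{i+1}-u_i=a_iP_{u_i}^\perp\sum_s\varphi'(t/\lambda_i-s)\,\xi_{i,s}+O(a_i^2).
$$
Given $\cF_i$, this increment has size $O(a_i)$, mean $O(a_i^2)$ and second moment matrix $b_iP_{u_i}^\perp+O(a_i^3)$. Here
$$
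b_i=\frac{a_i^2}{D+2}\sum_s\varphi'(t/\lambda_i-s)^2\asymp a_i^2
$$
is deterministic.

For $v>0$, let $g_v(y)=v^{-(D-1)/2}\exp(-\|y-w\|^2/(2v))$. Direct differentiation gives $\frac12{\rm tr}(P\nabla^2g_v)\le\partial_vg_v$ for every orthogonal projection $P$ of rank $D-1$. Within distance $C\sqrt v$ of $y$, the spatial derivatives of $g_v$ of order $k\le3$ are at most $Cv^{-k/2}g_{4v}(y)$. On $[v,2v]$, the second derivative in $v$ is at most $Cv^{-2}g_{4v}(y)$. Let $\omega$ be a large constant. For $v\ge\omega a_i^2$ we have $b_i\le v$, and Taylor's formula gives
\begin{equation}\label{eq:step}
E[g_v(u_{i+1})\mid\cF_i]\le g_{v+b_i}(u_i)+C\big(a_i^2v^{-1/2}+a_i^3v^{-3/2}\big)\,g_{4v}(u_i),
\end{equation}
with $C$ independent of $a_*$ and $\omega$.

From now on we condition on $\cF_l$. Write $b(i,j)=b_i+\dots+b_{j-1}$, and define the finite quantity
$$
\Theta=\sup\big\{(v+b(l,j))^{(D-1)/2}\,Eg_v(u_j):\ l\le j\le m,\ v\ge\omega a_j^2\big\}.
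$$
Fix such $j$ and $v$, and let $v_i=v+b(i,j)$. We apply \eqref{eq:step} with $v_{i+1}$ in place of $v$, for $l\le i<j$. Since $4v_{i+1}\ge v_i\ge\omega a_i^2$, the definition of $\Theta$ gives $Eg_{4v_{i+1}}(u_i)\le\Theta v_l^{-(D-1)/2}$. Summing over $i$, and using $g_{v_l}\le v_l^{-(D-1)/2}$,
$$
v_l^{(D-1)/2}Eg_v(u_j)\le1+C\Theta\sum_{i=l}^{j-1}b_i\big(v_i^{-1/2}+a_jv_i^{-3/2}\big)\le1+C\Theta\,(a_*+\omega^{-1/2}).
$$
The last step compares the sums with integrals, using $b_i=v_i-v_{i+1}$. For $a_*$ small and $\omega$ large we obtain $\Theta\le1+\Theta/2$, so $\Theta\le2$. Finally take $v=\omega a_j^2$. By Markov's inequality,
$$
P(\|u_j-w\|\le Ma_j)\le2e^{M^2/(2\omega)}\Big(\frac v{v+b(l,j)}\Big)^{(D-1)/2}\le C_M\Big(\frac{a_j}{\sigma(l,j)}\Big)^{D-1}.
$$
This proves the lemma. \qed

\end{document}
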